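\documentclass[preprint,a4paper,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sproofof}[1]{\medskip\noindent\textit{Proof of~{#1}.}}
\newcommand{\CR}{\ensuremath{\mathsf{CR}}}
\newcommand{\OPT}{\ensuremath{\mathsf{OPT}}}
\newcommand{\MdOMKD}{\ensuremath{\mathsf{MdOMKD}}}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}

\begin{document}

\begin{frontmatter}

\title{The Price of Load-Balancing Constraints in Online Multi-dimensional Resource Allocation}
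\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Amidu, Elbassioni and Gabor showed that the logarithmic competitive ratio of online knapsacks with departures and small weights survives a load-balancing constraint, which gives each resource a quota of $q$ requests per batch. We determine how far such quotas remain free. We fix a catalogue of multi-dimensional requests, known in advance, and compare its optimal randomized competitive ratios with and without quotas, against an oblivious adversary. If each weight is at most a $1/B$ fraction of capacity, with $B\ge2$, quotas cost a factor $O((\xi\bar d)^{4/B})$, where $\xi$ is the total demand fluctuation and $\bar d$ is the duration fluctuation. Our main result is that a power of $\xi^{1/B}$ is unavoidable. For all positive integers $B,q$ and all large $\kappa$, we construct such a catalogue with $\xi=\kappa^{8B}$ and $\bar d=1$ whose ratio rises from $O(\log^3\kappa)$ to $\Omega(\kappa/\log\kappa)$. For equal durations and $B\ge2$, the worst-case price of quotas is therefore bounded exactly when $B=\Omega(\log\xi)$. In a second family, with very large $\xi$, the ratio rises from $1+\delta$ to $b/q-\delta$ on batches of size $b$. This matches the trivial method of keeping $q$ random requests from each batch.
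\end{abstract}

\begin{keyword}
Online Knapsack Problems \sep Load Balancing \sep Randomized Algorithms \sep Lower Bounds
\end{keyword}

\end{frontmatter}

\section{Introduction}

In online resource allocation, a provider with limited capacity receives requests over time and must answer each one before seeing the next. The aim is to earn nearly as much as a provider who knows all requests in advance. Call admission in networks~\cite{AAP93} and job assignment in cloud platforms~\cite{Sun22,EFKN25} are standard examples. A provider may also wish to spread new work among its resources, by limiting how many simultaneous arrivals any one of them receives.

Amidu, Elbassioni and Gabor~\cite{AEG25} give primal-dual algorithms with logarithmic competitive ratios, under small weights, for three problems: (i) online multiple knapsacks with departures; (ii) a load-balancing variant, in which resource $k$ may take at most $q_k$ requests from each batch; and (iii) a multi-dimensional variant (\MdOMKD). One of their conclusions is that the quotas in (ii) come at no cost in the competitive ratio. There is reason to expect this to hold very generally. A quota involves only requests that are revealed together, so it seems to add no uncertainty about the future, and it binds the offline optimum too.

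This paper finds the limit of that principle. We impose the quotas of (ii) on the model of (iii). For each fixed family of possible requests, we ask by what factor they can raise the best achievable ratio. For deterministic algorithms the factor is always constant. For randomized algorithms it is constant under the small-weight condition of~\cite{AEG25}. If the permitted weights are $x$ times larger, however, the factor can be exponential in $x$. We also construct families that can be served almost optimally without quotas, but where, with quotas, one can hardly improve on discarding the surplus of each batch at random.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the model and summarizes the results. Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:common} describes the requests shared by our two constructions. Sections~\ref{sec:batch} and~\ref{sec:weights} prove the lower bounds in terms of the batch size and of the weights, respectively.

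\section{Related work}\label{sec:related}

Exponential prices give logarithmic ratios for routing, fractional packing and the knapsack problem~\cite{AAP93,BN09,ZCL08}, provided that integral requests are small. Yang et al.~\cite{Yang21} treat several dimensions, and Sun et al.~\cite{Sun22} add departures. Ekbatani et al.~\cite{EFKN25} obtain the optimal leading constant for large capacities and jobs that start on arrival. The load-balancing variant is due to~\cite{AEG25}. A quota of one also models an agent who wants just one of several alternatives; see~\cite{MSV23} for this problem in independence systems.

Some side constraints can be added to an arbitrary online algorithm at little cost. Awerbuch et al.~\cite{AAFLR01} turn a $c$-competitive algorithm for one bin, even a randomized one, into a $(c+1)$-competitive algorithm for many bins. Kesselheim et al.~\cite{KMPS25} likewise use single-machine admission algorithms as black boxes. Section~\ref{sec:upper} follows the idea of~\cite{AAFLR01} and then applies randomized rounding with alterations, as in~\cite{BKNS12}. Our lower bounds show that no reduction of the same generality exists for quotas.

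With large weights, online packing has polynomial lower bounds~\cite{CJTW17,NR19}, even when requests come from a known universe~\cite{BFL06}. Those instances are already hard without quotas, so they say nothing about the cost of adding them. A separation needs, in addition, a good algorithm for \emph{every} quota-free input over the same requests. We know of no earlier superconstant separation of this kind.

Our constructions borrow from hardness of approximation. Requests are indexed by a long code~\cite{BGS98}. The conflicts in Section~\ref{sec:weights} come from the disjointness graph on biased sets of Dinur and Safra~\cite{DS05}, whose large independent sets are governed by few coordinates~\cite{DF09}. We analyze them with the entropy argument of~\cite{IMR14} and thin them at random, as in~\cite{AKS11}. The random thresholds in Algorithm~\ref{alg:three} are a version of the method of Awerbuch et al.~\cite{AAFL96} for picking a winner.

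\section{Online Resource Allocation from a Catalogue}\label{sec:model}

\subsection{The Basic Model}

We use the \MdOMKD\ model of~\cite{AEG25}. Each resource $k\in K$ has a set $M_k$ of dimensions with capacities $C_{km}$. A request $n$ has an arrival time and can be assigned to at most one resource. Assigning it to $k$ earns $v_{nk}\ge0$ and takes up $w_{nkm}\ge0$ units of each dimension $m\in M_k$ during an interval $T_{nkm}$ of time slots. Capacities must hold in every slot, and decisions are final.

A \emph{catalogue} $\cC$ consists of the resources and a finite set $N$ of requests, with all these data. An \emph{input} is a subset of $N$, presented one request at a time in order of arrival, with ties ordered arbitrarily. Each presented request comes with a set of resources for which it is eligible. Our examples have one resource, so their inputs are just ordered sets $X\subseteq N$.

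An algorithm knows the catalogue but not the input. It may be randomized, and its running time is unrestricted. It is $c$-competitive if, on every input fixed in advance, the offline optimum \OPT\ is at most $c$ times its expected reward. We write $\CR(\cC)$ for the infimum of the achievable $c\ge1$.

\subsection{The Load Balancing Variant}

The requests of an input that share an arrival time form a \emph{batch}. Given positive integers $q=(q_k)_{k\in K}$, at most $q_k$ requests of a batch may be assigned to resource $k$. This applies to the algorithm and to the optimum. As in~\cite{AEG25}, the algorithm sees the whole batch before deciding. Let $\CR_q(\cC)$ be the optimal ratio in this variant. Let $\CR_{q,b}(\cC)\le\CR_q(\cC)$ be the optimal ratio on inputs whose batches have at most $b$ requests. We call $\CR_q(\cC)/\CR(\cC)$ the \emph{price of load balancing}.

\subsection{Supplementary Notations and Tools}

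For resource $k$, let $\bar d_k$ be the ratio of the longest to the shortest positive duration. Let $\bar\rho_k$ be the same ratio for the value densities $v_{nk}/\sum_mw_{nkm}|T_{nkm}|$. The total demand fluctuation is
\[
\xi_k=\max_{n\in N}\frac{\sum_{m}w_{nkm}}{\min_{m:\,w_{nkm}>0}w_{nkm}} ,
\]
so a request uses at most $\xi_k$ dimensions of $k$. We write $\bar d,\bar\rho,\xi$ for the maxima over $k$. The small-weight condition of~\cite[Theorem~6.1]{AEG25} is
\begin{equation}\label{eq:small}
w_{nkm}\le\frac{C_{km}\ln2}{\gamma_k},\qquad\gamma_k=2\ln(4\bar\rho_k\bar d_k\xi_k+2),
\end{equation}
and it yields a ratio $O(\gamma)$, where $\gamma=\max_k\gamma_k$.

Let $[j]=\{1,\dots,j\}$ and $x^+=\max\{x,0\}$. A random set $Z\subseteq U$ is \emph{$p$-biased} if it contains each element independently with probability $p$. The Fourier coefficients of a function $\varphi$ of such a set are
\[
\hat\varphi(A)=\EE\Big[\varphi(Z)\prod_{u\in A}\frac{\one[u\in Z]-p}{\sqrt{p(1-p)}}\Big],\qquad A\subseteq U.
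\]
We use three standard results.

\medskip
\textbf{(T1)} (Chernoff bound.) A sum of independent $[0,1]$-valued variables whose mean is at most $\mu$ reaches $x>0$ with probability at most $(e\mu/x)^x$.

\textbf{(T2)} (Exponential weights~\cite[Theorem~2.2]{CL06}.) Suppose that $\ell$ experts receive rewards in $[0,1]$ for $s$ rounds. One can choose in each round a distribution on the experts, determined by the earlier rewards, so that the total expected reward is at least that of the best expert minus $\sqrt{(s\ln\ell)/2}$.

\textbf{(T3)} (Hypercontractivity~\cite[Chapter~10]{OD14}.) For $p\le1/2$,
\[
\sum_{A\subseteq U}(\sqrt p/3)^{|A|}\hat\varphi(A)^2\le\big(\EE|\varphi|^{4/3}\big)^{3/2}.
\]

\subsection{Our Results and Comparison with Existing Work}

\begin{itemize}
\item If $w_{nkm}\le C_{km}/B$ with $B\ge2$, the price of load balancing is $O((\xi\bar d)^{4/B})$. Under~\eqref{eq:small} it is $O(1)$ (Theorem~\ref{thm:upper}). By comparison, \cite[Theorem~5.1]{AEG25} preserves the worst-case logarithmic bound for one-dimensional resources, with weights smaller by a further factor $q_k$.
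\item For all $q<b$ and $\delta>0$, some catalogue has $\CR\le1+\delta$ and $\CR_{q,b}\ge b/q-\delta$ (Theorem~\ref{thm:batch}). Thus no function of $\CR$ alone bounds $\CR_q$. Moreover, the trivial inequality $\CR_{q,b}\le(b/q)\CR$ is sharp, including its constant.
\item For all $B,q\ge1$ and large $\kappa$, some catalogue with weights in $\{0,1\}$, capacities $B$ and $\xi=\kappa^{8B}$ has $\CR=O(\log^3\kappa)$ and $\CR_q=\Omega(\kappa/\log\kappa)$ (Theorem~\ref{thm:weights}). For $\bar d=1$ and integers $B\ge2$, the worst price thus lies between $\Omega(\xi^{1/(9B)})$ and $O(\xi^{4/B})$ (Corollary~\ref{cor:price}).
\end{itemize}

Both examples have a single resource, unit rewards and $\bar\rho=\bar d=1$. They are very large, use many dimensions, and lie outside the hypotheses of~\cite{AEG25}. We do not determine the constant in the exponent of $\xi$, and we do not claim that the dependence on $\bar d$ in the upper bound is necessary.

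\section{The Upper Bounds}\label{sec:upper}

Let $\cA$ be a $c$-competitive algorithm for $\cC$ without quotas. For each resource $k$, Algorithm~\ref{alg:one} builds an input $X_k$ whose requests are eligible only for $k$. It records the probabilities $y_{nk}$ with which $\cA$ accepts them, and rounds these. The inputs $X_k$ depend on no random choices, so the guarantee of $\cA$ applies to them.

\begin{algorithm}[H]
\caption{Adding quotas to $\cA$, with a parameter $\alpha\ge1$}\label{alg:one}
\begin{algorithmic}[1]
\State Set $y\gets\mathbf 0$ and let every $X_k$ be empty
\For{each batch $N_i$}
 \For{each eligible pair $(n,k)$ with $n\in N_i$, by nonincreasing $v_{nk}$}
  \If{$\sum_{k'}y_{nk'}<1$ and $\sum_{n'\in N_i}y_{n'k}<q_k$}\label{line:test}
   \State Append $n$ to $X_k$
   \State $y_{nk}\gets\Pr[\cA\text{ accepts $n$ on input }X_k]$
   \State Mark $(n,k)$ independently with probability $y_{nk}/\alpha$
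   \State If it is marked, assign $n$ to $k$ unless a constraint would fail
  \EndIf
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\cC$ be any catalogue.\\
(a) If all quotas equal $q\le b$, then $\CR_{q,b}(\cC)\le(b/q)\,\CR(\cC)$.\\
(b) A deterministic $c$-competitive algorithm without quotas yields a deterministic $(c+2)$-competitive algorithm for any quotas.\\
(c) Suppose that $w_{nkm}\le C_{km}/B_k$ with $B_k\ge2$, and put $\Gamma=\max_k(16\xi_k\bar d_k)^{4/B_k}$. Then, for any quotas,
\[
\CR_q(\cC)\le33\,\Gamma\,(\CR(\cC)+2).
\]
Under~\eqref{eq:small}, this holds with $\Gamma\le16$.
\end{theorem}

The proof rests on two lemmas. Let $Y=\sum_{n,k}v_{nk}y_{nk}$ at termination.

\begin{lemma}\label{lem:frac}
The vector $y$ satisfies the capacity constraints. It also satisfies $\sum_ky_{nk}\le2$ and $\sum_{n\in N_i}y_{nk}\le2q_k$. The optimum with quotas is at most $(c+2)Y$.
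\end{lemma}

\begin{lemma}\label{lem:round}
In the setting of (c), with $\alpha=4e\Gamma$, a marked pair is assigned with probability at least $1/3$.
\end{lemma}

\sproofof{Lemma~\ref{lem:frac}}
The loads of $y$ on resource $k$ are the expected loads of $\cA$ on $X_k$, so they respect the capacities. The next two inequalities follow from line~\ref{line:test}.

Divide the pairs of an optimal solution into three groups. Those appended to $X_k$ form a feasible solution of $X_k$. Over all $k$, they are worth at most $cY$. A pair $(n,k)$ that fails the first test in line~\ref{line:test} has $v_{nk}\le\sum_{k'}v_{nk'}y_{nk'}$, by the processing order. There is at most one such pair per request, so these are worth at most $Y$. A pair that fails the second test has $q_kv_{nk}\le\sum_{n'\in N_i}v_{n'k}y_{n'k}$. There are at most $q_k$ of these for each $i$ and $k$, so they too are worth at most $Y$.
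\qed

\sproofof{Lemma~\ref{lem:round}}
Condition on $(n,k)$ being marked. By Markov's inequality, another pair of $n$ is marked with probability at most $2/\alpha$. The same bound holds for the event that $q_k$ other pairs of the batch are marked for $k$.

Suppose that a capacity prevents the assignment. Then the other marked pairs put load more than $C_{km}/2$ on a slot $t\in T_{nkm}$ of a dimension used by $n$. Let $d$ be the shortest duration on $k$. Every requested interval containing $t$ also contains $d\lfloor t/d\rfloor$ or $d\lfloor t/d\rfloor+d$. Hence one of these two slots has load more than $C_{km}/4$. Over all $m$ and $t$, at most $\xi_k(\bar d_k+3)\le4\xi_k\bar d_k$ dimension--slot pairs arise in this way. Apply (T1) to the weights multiplied by $B_k/C_{km}$. Each of these loads exceeds $C_{km}/4$ with probability at most
\[
(4e/\alpha)^{B_k/4}\le\frac1{16\xi_k\bar d_k}.
\]
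The total failure probability is at most $4/\alpha+1/4\le1/e+1/4<2/3$.
\qed

\sproofof{Theorem~\ref{thm:upper}}
(a) Keep a uniformly random set of $q$ requests from each batch, or the whole batch if it is smaller, and run $\cA$ on them with independent randomness. The quotas hold automatically. Each request of an optimal solution is kept with probability at least $q/b$.

(b) Take $\alpha=1$. The vector $y$ is integral, and line~\ref{line:test} makes it feasible. Lemma~\ref{lem:frac} gives the ratio.

(c) By Lemma~\ref{lem:round}, the expected reward is at least $Y/(12e\Gamma)\ge Y/(33\Gamma)$, and Lemma~\ref{lem:frac} applies. Under~\eqref{eq:small}, take $B_k=\gamma_k/\ln2\ge2$. Since $\gamma_k\ge\ln(16\xi_k\bar d_k)$, we get $\Gamma\le16$.
\qed

\section{The Requests and the Hard Inputs}\label{sec:common}

\subsection{High-level Idea}

Both constructions are built around special feasible sets, called plans. A \emph{code plan} has $q$ requests in every slot, and there are a great many code plans. A \emph{periodic plan} has all the requests of a $q/b$ fraction of the slots, and there are few periodic plans.

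An input can keep many code plans in contention only by offering many requests per slot. Without quotas this helps the algorithm, since a periodic plan then earns as much as a typical code plan. By orthogonality, only a few code plans can do noticeably better, and the algorithm can keep track of those. Quotas remove most of the value of the periodic plans. The algorithm must then find the right code plan among all the contenders.

\subsection{The Construction}

Fix integers $1\le q<b$ and $P,Q,V\ge2$. Let $p=q/b$, and let $\nu$ be the denominator of $p$ in lowest terms. Put $U=[V]^P$, and write $u_{<i}=(u_1,\dots,u_{i-1})$ for $u\in U$. Consider all triples $(h,g,j)$ in which
\begin{itemize}
\item $h$ maps the strings over $[V]$ of length less than $P$ to $[Q]$;
\item $g$ maps $U$ to the $q$-element subsets of $[b]$;
\item $j\in\ZZ_\nu$.
\end{itemize}
Let $L$ be the number of triples. The arrival times are $1,\dots,T$, where $T=PL$. They are divided into $P$ consecutive \emph{phases} of $L$ slots. In each phase, every triple labels exactly one slot $t$, and we denote this label by $(h_t,g_t,j_t)$.

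The set of requests is $N=[T]\times[Q]\times[b]$. Request $(t,\tau,\sigma)$ arrives and starts at time $t$, lasts $T$ slots, and has reward $1$. All requests overlap in slot $T$, so there is in effect one constraint per dimension. The dimensions are specified in Sections~\ref{sec:batch} and~\ref{sec:weights}. For $n=(t,\tau,\sigma)$ in phase $i$, let
\[
H(n)=\{u\in U:h_t(u_{<i})=\tau\},\qquad G(n)=\{u\in U:\sigma\in g_t(u)\}.
\]
The code plans and the periodic plans are, respectively,
\begin{align*}
W_u&=\{n\in N:u\in H(n)\cap G(n)\}, && u\in U,\\
F_z&=\{(t,\tau,\sigma)\in N:(j_t+z)\bmod\nu<p\nu\}, && z\in\ZZ_\nu.
\end{align*}
For $X\subseteq N$, let $\omega(X)$ be the largest value of $|W\cap X|$ over all plans $W$. Also put
\[
f_u(n)=\one[u\in H(n)]\,\big(\one[u\in G(n)]-p\big),\qquad f_u(X)=\sum_{n\in X}f_u(n).
\]

The \emph{hard input} is generated from a uniformly random $u^*\in U$. In slot $t$ of phase $i$, it presents the $b$ requests $(t,h_t(u^*_{<i}),\sigma)$ with $\sigma\in[b]$. It contains the plan $W_{u^*}$, which has exactly $q$ requests in each batch and $qT$ in total.

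\begin{lemma}\label{lem:plans}
Let $X\subseteq N$.\\
(a) The average of $|F_z\cap X|$ over $z$ is $p|X|$, and $|W_u\cap X|\le p|X|+f_u(X)$ for all $u$.\\
(b) We have $\sum_uf_u(X)^2\le qT|X|$. If $X$ lies in one phase, $T$ can be replaced by $L$.
\end{lemma}

\begin{lemma}\label{lem:hard}
Let $\eta>0$, and let a deterministic online rule select at most $q$ requests from each batch of the hard input. Let $S_i$ be its selection in phase $i$. With probability at least $1-P/(\eta^2V)$, every plan $W$ satisfies
\[
|W\cap S_i|\le\max\{p+\eta,1/Q\}\cdot qL
\]
in all phases $i$ but at most one, which may depend on $W$.
\end{lemma}

\sproofof{Lemma~\ref{lem:plans}}
(a) Each request lies in $p\nu$ of the $\nu$ periodic plans. Also, $\one[n\in W_u]\le p+f_u(n)$.

(b) Regard the $f_u$ as vectors indexed by the requests of one phase. Let $u\ne u'$, and fix $h,j,\tau,\sigma$. For a uniform $g$, the events $\sigma\in g(u)$ and $\sigma\in g(u')$ are independent and have probability $p$. Hence $f_u$ and $f_{u'}$ are orthogonal. Each slot contributes $bp(1-p)\le q$ to $\|f_u\|^2$. Bessel's inequality, applied to the indicator of $X$ on one phase or on all phases, gives the claim.
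\qed

\sproofof{Lemma~\ref{lem:hard}}
A periodic plan meets $pL$ slots of each phase, so it contains at most $pqL$ requests of $S_i$.

Call $u$ \emph{heavy in phase $i$} if $f_u(S_i)>\eta qL$. Since $|S_i|\le qL$, Lemma~\ref{lem:plans}(b) shows that at most $\eta^{-2}$ strings are heavy in phase $i$. They are determined by $u^*_{<i}$, which is independent of $u^*_i$. Thus, with probability at least $1-P/(\eta^2V)$, no phase $i$ has a heavy string $u$ with $u_i=u_i^*$. Assume this event.

Given $u$, let $i_0$ be the first index at which it differs from $u^*$, with $i_0=\infty$ if $u=u^*$. For $i<i_0$ the string $u$ is not heavy, so $|W_u\cap S_i|\le(p+\eta)qL$ by Lemma~\ref{lem:plans}(a). For $i>i_0$ we have $u_{<i}\ne u^*_{<i}$. Then $h_t(u_{<i})=h_t(u^*_{<i})$ in exactly $L/Q$ slots of the phase, and $W_u$ meets the input only in these slots.
\qed

\section{The Dependence on the Batch Size}\label{sec:batch}

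\subsection{The Catalogue}

To come close to the best plan, an algorithm must be allowed to switch plans. The optimum can then switch too, and the algorithm would need still more switches. We avoid this circle by allowing fewer switches as a solution grows. An optimum that gets ahead of the algorithm is then more restricted than the algorithm.

Take $Q=b$, so that each slot has $R=b^2$ requests. Write $X_I$ for the requests of $X$ that arrive in a set $I$ of slots. The parameters are chosen by means of the following lemma.

\begin{lemma}\label{lem:track}
For every integer $a\ge1$ and every $\zeta>0$, there is an integer $s=s(b,a,\zeta)$, independent of $P$ and $V$, with the following property. Let $I$ be an interval of $T/a$ slots, divided into $s$ equal blocks. There is a randomized online rule that chooses a plan before each block and satisfies, on every input $X$,
\[
\EE\big[(\omega(X_I)-\mathrm{gain})^+\big]\le\zeta|I|.
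\]
Here the gain is the number of requests of $X_I$ that lie in the plan chosen for their block.
\end{lemma}

Fix $\eta\in(0,1)$. Put $J=\lceil R/\eta^2\rceil$ and $\zeta=\eta^2/J$, and define
\[
a_J=\lceil2RJ/\eta^2\rceil,\qquad a_i=a_{i+1}\cdot s(b,a_{i+1},\zeta)\quad(0\le i<J).
\]
Then choose $P=a_0\lceil1/\eta\rceil$ and any $V\ge P/\eta^3$. Let $\cP_i$ be the partition of $[T]$ into $a_i$ equal intervals. Each $\cP_i$ refines $\cP_{i+1}$, and all their intervals are unions of phases. Put $\theta_i=(\eta+i\eta^2)T$.

Call $S\subseteq N$ \emph{admissible} if the following holds for every $0\le i\le J$ and $I\in\cP_i$: if at least $\theta_i$ requests of $S$ arrive before $I$, then $S_I$ is contained in a plan. Subsets of admissible sets are admissible. So are all plans and all sets of size at most $\eta T$.

For each minimal inadmissible set $A$, create a dimension of capacity $|A|-1$. The members of $A$ have weight $1$ in it, and the other requests have weight $0$. The feasible sets are then exactly the admissible ones. Finally, give the requests private dimensions of weight $1$ and capacity $T$ until they all use equally many dimensions. This catalogue has $\bar\rho=\bar d=1$. All capacities exceed $\eta T-1$, which grows without bound with $V$.

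\subsection{Online Algorithm}

For $0\le i<J$, let $\cR_i$ apply the rule of Lemma~\ref{lem:track} separately to each interval of $\cP_{i+1}$. Its blocks are the intervals of $\cP_i$. Algorithm~\ref{alg:two} simulates all these rules throughout the input.

The \emph{level} of slot $t$ is the largest $i$ such that the algorithm accepted at least $\theta_i$ requests before the interval of $\cP_i$ containing $t$. If there is no such $i$, the level is $-1$. Levels do not decrease with $t$. They stay below $J$, because $\theta_J>RT=|N|$.

\begin{algorithm}[H]
\caption{A nearly optimal algorithm without quotas}\label{alg:two}
\begin{algorithmic}[1]
\For{each arriving request $n$}
 \State Let $i$ be the level of its slot
 \If{$i=-1$, or $n$ lies in the plan currently chosen by $\cR_i$}
  \State Accept $n$
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:batch}
For all integers $1\le q<b$ and every $\delta>0$, there is a catalogue $\cC$ with one multi-dimensional resource such that
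\[
\CR(\cC)\le1+\delta\qquad\text{and}\qquad\CR_{q,b}(\cC)\ge\frac bq-\delta.
\]
It has unit rewards, weights in $\{0,1\}$ and $\bar\rho=\bar d=1$. Its capacities can be made larger than any given number.
\end{theorem}

The two bounds come from the next two lemmas.

\begin{lemma}\label{lem:easy1}
Algorithm~\ref{alg:two} is feasible and $(1+4\eta)$-competitive.
\end{lemma}

\begin{lemma}\label{lem:hard1}
With quota $q$, every deterministic algorithm earns at most $(p+5\eta)qT$ in expectation on the hard input.
\end{lemma}

\sproofof{Lemma~\ref{lem:track}}
The rule keeps a list of strings. Before each block it adds every $u$ with $f_u(X')\ge\zeta|I|/2$, where $X'$ is the part of $X_I$ seen so far. As $|X'|\le R|I|$, Lemma~\ref{lem:plans}(b) allows at most $4b^3a/\zeta^2$ additions at a time. Thus the list needs at most $\ell_0=\lceil4sb^3a/\zeta^2\rceil$ positions.

We define $\ell\le\ell_0+b$ experts, one for each periodic plan and one for each list position. The expert for a position uses a uniformly random periodic plan while the position is empty, and uses $W_u$ once it holds $u$. An expert's reward in a block is the expected number of that block's input requests in its plan. It lies in $[0,R|I|/s]$ and depends only on the input.

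Some expert earns at least $\omega(X_I)-\zeta|I|/2-R|I|/s$. This is clear if a periodic plan attains $\omega(X_I)$. Suppose instead that $W_u$ attains it. Consider the last block during which $u$ is unlisted; the list is empty during the first block. Let $X'$ be the part of $X_I$ before this block. Then $|W_u\cap X'|\le p|X'|+\zeta|I|/2$, and the block itself has at most $R|I|/s$ requests. The expert that receives $u$ earns $p|X'|$ before the block and all requests of $W_u\cap X_I$ after it. If $u$ is never listed, the block is the last one, and some periodic plan earns at least $p|X'|$. This proves the claim.

Choose plans according to (T2), using fresh randomness in each block. The gains of the blocks are independent, so the total gain has standard deviation at most $R|I|/\sqrt s$. Therefore
\[
\EE\big[(\omega(X_I)-\mathrm{gain})^+\big]\le\frac{\zeta|I|}2+R|I|\bigg(\frac1s+\sqrt{\frac{\ln(\ell_0+b)}{2s}}+\frac1{\sqrt s}\bigg).
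\]
Since $\ell_0$ grows linearly in $s$, this is at most $\zeta|I|$ once $s$ is large in terms of $b$, $a$ and $\zeta$.
\qed

\sproofof{Lemma~\ref{lem:easy1}}
Let $S$ be the accepted set. Suppose that at least $\theta_i$ of its requests precede $I\in\cP_i$. The partitions are nested, so all slots of $I$ have the same level $i'\ge i$. The rule $\cR_{i'}$ keeps one plan throughout $I$. Hence $S$ is admissible.

Let $O$ be an optimal solution for the input $X$, and write $O_{<t}$ and $S_{<t}$ for the parts arriving before $t$. Let $t_0$ be the last $t\in[T+1]$ with
\[
|O_{<t}|\le|S_{<t}|+\eta^2T.
\]
The slots up to and including $t_0$ contribute at most $\eta^2T+R$ to $|O|-|S|$. Later slots of level $-1$ contribute nothing positive.

For $0\le i<J$, the slots of level $i$ after $t_0$ form an interval. Let $I\in\cP_{i+1}$ be contained in it, and let $t$ be the first slot of $I$. Then
\[
|O_{<t}|>|S_{<t}|+\eta^2T\ge\theta_i+\eta^2T=\theta_{i+1}.
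\]
Since $O$ is admissible, $O_I$ lies in a plan. Thus
\[
|O_I|-|S_I|\le\Delta_{i,I}:=\big(\omega(X_I)-\text{gain of $\cR_i$ on $I$}\big)^+.
\]
At most $2T/a_J$ slots of level $i$ after $t_0$ lie outside such intervals $I$. They contribute at most $2RT/a_J\le\eta^2T/J$. For every outcome of the random choices, we obtain
\[
|O|-|S|\le2\eta^2T+R+\sum_{i=0}^{J-1}\sum_{I\in\cP_{i+1}}\Delta_{i,I}.
\]
By Lemma~\ref{lem:track}, the double sum has expectation at most $J\zeta T=\eta^2T$. Also $R\le\eta^2T$, since $T\ge a_J$. Hence $|O|\le\EE|S|+4\eta^2T$. If $|X|<\eta T$, the algorithm accepts everything. Otherwise $|S|\ge\eta T$ always holds, and $|O|\le(1+4\eta)\EE|S|$.
\qed

\sproofof{Lemma~\ref{lem:hard1}}
Let $S$ be the accepted set. The intervals of $\cP_0$ preceded by fewer than $\eta T$ requests of $S$ together contain at most $\eta T+qT/a_0\le2\eta qT$ of its requests. In each other interval $I\in\cP_0$, the set $S_I$ lies in a plan. Note that $1/Q\le p$. In the event of Lemma~\ref{lem:hard}, these intervals therefore contain at most
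\[
(p+\eta)qT+a_0qL\le(p+2\eta)qT
\]
requests of $S$. The event fails with probability at most $\eta$, and $|S|\le qT$ always. Adding the three contributions proves the lemma.
\qed

\sproofof{Theorem~\ref{thm:batch}}
The plan $W_{u^*}$ is feasible and obeys the quota, so every hard input has optimum $qT$. A randomized algorithm is a mixture of deterministic ones, so Lemma~\ref{lem:hard1} gives $\CR_{q,b}\ge1/(p+5\eta)$. Lemma~\ref{lem:easy1} gives $\CR\le1+4\eta$. It remains to take $\eta$ small enough.
\qed

\section{The Dependence on the Weights}\label{sec:weights}

\subsection{The Catalogue}

In Section~\ref{sec:batch}, each request uses an enormous number of dimensions. We now keep this number polynomial in the gap for fixed $B$. The dimensions will be a sparse random sample of local tests, which every large set fails unless a substantial part of it lies in a plan.

Fix integers $B,q\ge1$, and let the integer $\kappa$ exceed a sufficiently large absolute constant. In Section~\ref{sec:common}, take
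\[
b=q\kappa^2,\qquad P=Q=\kappa,\qquad V\ge4\kappa^4,
\]
with $V$ so large that $r:=qL\ge2B$. Then $p=\kappa^{-2}$, and the $\kappa^2$ periodic plans partition $N$. We have $qT=\kappa r$ and $|N|=\kappa^4r$, so $r=p^2|N|$. Put $\Lambda=100\ln\kappa$.

For a request $n$, let $Z(n)\subseteq U$ be a random set that agrees with $G(n)$ on $H(n)$ and contains each $u\notin H(n)$ independently with probability $p$. If $n$ is uniform in $N$, then $G(n)$ is $p$-biased and independent of $H(n)$. Hence $Z(n)$ is $p$-biased too.

A \emph{test pair} $(n,n')$ is drawn as follows. First draw disjoint sets $Z,Z'\subseteq U$ by placing each $u$, independently, in $Z$, in $Z'$ or in neither, with probabilities $p$, $p$ and $1-2p$. Then draw $n$ from the law of a uniform request conditioned on $Z(n)=Z$. Independently, draw $n'$ in the same way from $Z'$. A request $n\in W_u$ always has $u\in Z(n)$, so no code plan contains both members of a test pair.

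Perform $\kappa^{4B}|N|$ independent trials. In each, draw a test pair. If its members lie in different periodic plans, add a uniformly random set of $B-1$ other requests, and call the resulting $(B+1)$-set an \emph{edge}. No plan contains an edge. We fix an outcome of the trials that satisfies Lemma~\ref{lem:sparse} below.

Delete the requests that lie in more than $\kappa^{8B}$ edges. Their number is at most
\begin{equation}\label{eq:deleted}
(B+1)\kappa^{-4B}|N|\le2r.
\end{equation}
The remaining requests form the catalogue. For each edge, create a dimension of capacity $B$ in which its remaining members have weight $1$. Add private dimensions of weight $1$ and capacity $B$ until every request uses exactly $\kappa^{8B}$ dimensions. A set of remaining requests is feasible exactly when it contains no edge.

\subsection{Online Algorithm}

Algorithm~\ref{alg:three} keeps a list of plans, which initially holds the periodic ones. After every $r$-th request, it adds each unlisted $W_u$ with $f_u(X')\ge r$, where $X'$ is the input so far. By Lemma~\ref{lem:plans}(b), an update adds at most $qT|N|/r^2=\kappa^5$ plans. There are at most $\kappa^4$ updates, so $\ell=\kappa^{10}$ positions suffice.

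The \emph{score} of a listed plan is the number of its requests that have arrived since it was listed. When a request raises several scores, we raise them one at a time in list order. The list and the scores depend only on the input.

\begin{algorithm}[H]
\caption{A polylogarithmic ratio without quotas}\label{alg:three}
\begin{algorithmic}[1]
\State Toss a fair coin
\If{it shows heads}
 \State Mark each of the first $r$ requests independently with probability $\frac1{2\Lambda}$
 \State Accept each marked request that fits
\Else
 \State Draw $y$ uniformly from $\{r,2r,4r,\dots\}\cap[r,|N|]$
 \State Draw independent exponentials $D_1,\dots,D_\ell$ of mean $y/\ln(10\ell)$
 \State Wait until the score of some plan $j$ is raised to at least $y-D_j$
 \State Accept the current request and all later requests of plan $j$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:weights}
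There is a constant $\kappa_0$ such that, for all integers $B,q\ge1$ and $\kappa\ge\kappa_0$, some catalogue $\cC$ with one multi-dimensional resource satisfies
\[
\CR(\cC)=O(\log^3\kappa)\qquad\text{and}\qquad\CR_q(\cC)=\Omega(\kappa/\log\kappa).
\]
It has unit rewards, weights in $\{0,1\}$, all capacities equal to $B$, $\bar\rho=\bar d=1$ and $\xi=\kappa^{8B}$. The implied constants are absolute.
\end{theorem}

We need three lemmas. For $S\subseteq N$, let $\Phi(S)$ be the probability that both members of a test pair lie in $S$.

\begin{lemma}\label{lem:test}
Let $S\subseteq N$ and $\mu=|S|/|N|$.\\
(a) We have $\Phi(S)\le\min\{\mu^2+2p^2\mu,\ \mu^{3/2}\}$.\\
(b) Suppose that $|S|\ge\Lambda\max\{r,\omega(S)\}$. With probability at least $\mu^2/2$, the members of a test pair both lie in $S$ and belong to different periodic plans.
\end{lemma}

\begin{lemma}\label{lem:sparse}
With positive probability, the edges have both of the following properties.\\
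(a) Every $S\subseteq N$ that contains no edge has $|S|\le\Lambda\max\{r,\omega(S)\}$.\\
(b) Every $S\subseteq N$ with $|S|\le r$ contains at most $\Lambda|S|$ edges.
\end{lemma}

\begin{lemma}\label{lem:easy2}
Algorithm~\ref{alg:three} is feasible and $O(\log^3\kappa)$-competitive.
\end{lemma}

\sproofof{Lemma~\ref{lem:test}}
For a uniform request $n$, let $\varphi(Z)=\Pr[n\in S\mid Z(n)=Z]$. This function takes values in $[0,1]$ and has mean $\mu$, so $\sum_A\hat\varphi(A)^2\le\mu$. The indicators of $u\in Z$ and $u\in Z'$ have correlation $-\lambda$, where $\lambda=p/(1-p)$. Different elements $u$ are independent. Consequently,
\begin{equation}\label{eq:fourier}
\Phi(S)=\EE[\varphi(Z)\varphi(Z')]=\sum_{A\subseteq U}(-\lambda)^{|A|}\hat\varphi(A)^2.
\end{equation}
For large $\kappa$ we have $(1-p)^{-2}\le2$, hence $\lambda^2\le2p^2$. We also have $\lambda\le\sqrt p/3$ and $p\le1/\Lambda$.

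(a) Dropping the terms with odd $|A|$ gives the first bound. The second follows from (T3) and $\EE\varphi^{4/3}\le\mu$.

(b) Here $\mu\ge\Lambda p^2$, so $2p^2\mu\le2\mu^2/\Lambda$ and $\ln(1/\mu)\le4\ln\kappa=\Lambda/25$. Let $\pi_u=\Pr[u\in Z(n)\mid n\in S]$. By the definition of $Z(n)$,
\[
\pi_u\le\frac{|W_u\cap S|}{|S|}+p\le\frac2\Lambda.
\]
The law of $Z(n)$ given $n\in S$ has density $\varphi/\mu\le1/\mu$ with respect to the $p$-biased law. Its relative entropy is therefore at most $\ln(1/\mu)$. Relative entropy with respect to a product measure is at least the sum over the marginals. Hence
\[
\sum_u\mathrm{KL}(\pi_u\|p)\le\ln(1/\mu)\le\Lambda/25,
\]
where $\mathrm{KL}$ is the relative entropy of two Bernoulli laws. The second derivative of $\mathrm{KL}(x\|p)$ in $x$ is at least $1/x$, so Taylor's theorem gives $(x-p)^2\le2\max\{x,p\}\,\mathrm{KL}(x\|p)$. It follows that $\sum_u(\pi_u-p)^2\le4/25$. Since $\hat\varphi(\{u\})=\mu(\pi_u-p)/\sqrt{p(1-p)}$,
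\[
\lambda\sum_u\hat\varphi(\{u\})^2=\frac{\mu^2}{(1-p)^2}\sum_u(\pi_u-p)^2\le\frac8{25}\mu^2.
\]
The other negative terms in~\eqref{eq:fourier} total at most $\lambda^3\mu\le2\mu^2/\Lambda$ in absolute value.

Finally, let $\mu_z=|S\cap F_z|/|N|\le\mu/\Lambda$. By (a), the pair lies within a single set $S\cap F_z$ with probability at most $\sum_z(\mu_z^2+2p^2\mu_z)\le3\mu^2/\Lambda$. The required probability is thus at least $(1-\frac8{25}-\frac5\Lambda)\mu^2\ge\mu^2/2$.
\qed

\sproofof{Lemma~\ref{lem:sparse}}
Fix a size $x\ge1$ and let $\mu=x/|N|$. There are at most $(e/\mu)^x$ sets of this size. Recall that the number of trials is $p^{-2B}|N|$.

(a) Let $|S|=x>\Lambda\max\{r,\omega(S)\}$. Then $x\ge2B$. So, given a test pair of distinct members of $S$, the $B-1$ added requests all lie in $S$ with probability at least $(\mu/2)^{B-1}$. By Lemma~\ref{lem:test}(b), the expected number of trials that produce an edge inside $S$ is at least
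\[
p^{-2B}|N|\cdot\frac{\mu^2}2\Big(\frac\mu2\Big)^{B-1}=x\Big(\frac\mu{2p^2}\Big)^B\ge\frac{\Lambda x}2.
\]
Hence $S$ contains no edge with probability at most $e^{-\Lambda x/2}$. Since $e/\mu\le e\kappa^4\le e^{\Lambda/4}$, some set of size $x$ violates (a) with probability at most $e^{-\Lambda x/4}$.

(b) Let $|S|=x\le r$, so that $\mu\le p^2$. By Lemma~\ref{lem:test}(a), the expected number of trials that produce an edge inside $S$ is at most
\[
p^{-2B}|N|\,\Phi(S)\,\mu^{B-1}\le\frac{\Phi(S)}{p^2\mu}\,x\le\psi x,\qquad\psi=\min\{3,\kappa^4\sqrt\mu\}.
\]
By (T1), some set of size $x$ violates (b) with probability at most
\[
(e/\mu)^x\,(e\psi/\Lambda)^{\Lambda x}.
\]
If $\mu\ge\kappa^{-16}$, the first factor is at most $e^{\Lambda x/2}$ and the second is at most $e^{-\Lambda x}$. If $\mu<\kappa^{-16}$, then $\psi\le\mu^{1/4}$, and the second factor is at most $e^{-\Lambda x}\mu^x$. In both cases the product is at most $e^{-\Lambda x/2}$.

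Summing over $x$, the total failure probability is at most $2\sum_{x\ge1}e^{-\Lambda x/4}<1$.
\qed

\sproofof{Lemma~\ref{lem:easy2}}
Both branches are feasible, the second because no plan contains an edge. Fix an input $X$.

In the first branch, let $x=\min\{|X|,r\}$. Each rejected marked request is the last member of an edge that is entirely marked. By Lemma~\ref{lem:sparse}(b), the expected reward is at least
\begin{equation}\label{eq:heads}
\frac x{2\Lambda}-\frac{\Lambda x}{(2\Lambda)^{B+1}}\ge\frac x{4\Lambda}.
\end{equation}
If $\omega(X)<4r$, Lemma~\ref{lem:sparse}(a) gives $\OPT\le\min\{|X|,4\Lambda r\}\le4\Lambda x$. Then~\eqref{eq:heads} yields a ratio $O(\log^2\kappa)$.

Assume now that $\omega(X)\ge4r$, so that $\OPT\le\Lambda\omega(X)$. Let $y^*$ be the largest final score. By Lemma~\ref{lem:plans}(a), $y^*\ge p|X|$. For a code plan $W_u$, let $X'$ be the input up to the last update that leaves $W_u$ unlisted, or $X'=\emptyset$ if there is none. Then $|W_u\cap X'|\le p|X|+r$. At most $r$ more requests arrive before $W_u$ is listed or the input ends. Hence $|W_u\cap X|\le2y^*+2r$. Periodic plans satisfy this bound too, so
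\[
y^*\ge\omega(X)/4\ge r.
\]
With probability $\Omega(1/\log\kappa)$, the algorithm takes the second branch and draws $y\in(y^*/2,y^*]$. Condition on this. Some plan is then certain to be chosen.

Fix a position $j$ and all $D_{j'}$ with $j'\ne j$. Let $c_j$ be the score of plan $j$ just before the first moment at which another plan would meet the stopping condition. If there is no such moment, let $c_j$ be its final score. Plan $j$ is chosen exactly when $c_j\ge1$ and $D_j\ge y-c_j$. The reward is then at least $c_j-(y-D_j)^+$. Exponential variables are memoryless. So, given that $j$ is chosen, the inequality
\[
c_j-(y-D_j)\ge y/\ln(10\ell)
\]
holds with probability at least $1/e$. Averaging over the other variables and summing over $j$, it holds for the chosen plan with probability at least $1/e$. Some $D_j$ exceeds $y$ with probability at most $1/10$. Thus the reward is at least $y/\ln(10\ell)$ with probability at least $1/e-1/10>1/4$.

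Altogether, the expected reward is $\Omega(\omega(X)/\log^2\kappa)=\Omega(\OPT/\log^3\kappa)$.
\qed

\sproofof{Theorem~\ref{thm:weights}}
The bound on $\CR$ is Lemma~\ref{lem:easy2}. For $\CR_q$, present the hard input with the deleted requests left out. By~\eqref{eq:deleted}, at least $(\kappa-2)r$ requests of $W_{u^*}$ remain. They are feasible and obey the quota.

A deterministic algorithm for these inputs is also a selection rule for the full hard input. Apply Lemma~\ref{lem:hard} with $\eta=1/(2\kappa)$, for which $\max\{p+\eta,1/Q\}=1/\kappa$. With probability at least $1-1/\kappa$, the accepted set $S$ satisfies
\[
\omega(S)\le P\cdot\frac{qL}\kappa+qL=2r.
\]
Lemma~\ref{lem:sparse}(a) then gives $|S|\le2\Lambda r$. Since $|S|\le\kappa r$ always, $\EE|S|\le(2\Lambda+1)r$. Averaging over the random choices of an algorithm yields $\CR_q\ge(\kappa-2)/(2\Lambda+1)$.
\qed

\begin{corollary}\label{cor:price}
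Let $B\ge2$ be an integer and let $\xi\ge1$. Consider the catalogues with $\bar d=1$, with $w_{nkm}\le C_{km}/B$, and with total demand fluctuation at most $\xi$. The supremum of the price of load balancing over these catalogues and all quotas is $\Omega(\xi^{1/(9B)})$ and $O(\xi^{4/B})$, with absolute implied constants.
\end{corollary}

\sproofof{Corollary~\ref{cor:price}}
The upper bound is Theorem~\ref{thm:upper}(c). For the lower bound, let $\kappa=\lfloor\xi^{1/(8B)}\rfloor$. If $\kappa\ge\kappa_0$, Theorem~\ref{thm:weights} gives a price $\Omega(\kappa/\log^4\kappa)=\Omega(\xi^{1/(9B)})$. Otherwise $\xi^{1/(9B)}$ is bounded, and a catalogue with one request has price $1$.
\qed

\medskip

The catalogue of Theorem~\ref{thm:weights} has $\gamma=\Theta(B\log\kappa)$. Its weights thus exceed the bound~\eqref{eq:small} by a factor $x=\Theta(\log\kappa)$, while its price of load balancing is $e^{\Omega(x)}$. Hence~\eqref{eq:small} cannot be relaxed by any unbounded factor in the last statement of Theorem~\ref{thm:upper}(c).

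The logarithmic guarantee of~\cite{AEG25} can itself be lost in this way. For $B=\lceil\ln^2\kappa\rceil$, each weight is an $O(\gamma^{-2/3})$ fraction of capacity, and a ratio $O(\gamma)$ is still achievable on this catalogue without quotas. With quotas, every algorithm has ratio $\exp(\Omega(\gamma^{1/3}))$.

\end{document}
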